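# ON THE OPTIMALITY OF RANDOMIZED TRUNK RESERVATION WHEN ONE POLICY MUST SERVE SEVERAL LOADS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a Markovian finite-capacity queue with several customer types and nondecreasing service rates, in which one stationary admission policy has to be used at several loads. A load multiplies all arrival rates by a common factor. First, we maximize rewards at load 1 subject to a bound on rejection penalties at a load $\theta>1$. A randomized trunk reservation policy is optimal for all rates, capacities, and feasible bounds if and only if the rewards $r_i$ and penalties $c_i$ satisfy $c_i(r_j-r_i)\le\theta r_i(c_j-c_i)$ whenever $r_j>r_i$. If this condition fails then, for suitable rates and a suitable bound, any prescribed set of states is the optimal admission set of one of the types. Second, we show that if the service rate is constant, or if there are two types, then every stationary policy is matched or beaten at all loads simultaneously by a single randomized trunk reservation policy. In general this holds for any two loads, but it can fail for three loads in an Erlang loss system with three types.

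*Keywords:* Queue; admission control; trunk reservation; overload; unknown load; complete class

*Mathematics Subject Classification:* Primary 60K25; Secondary 90C40; 90B22

## 1. Introduction

In this paper we study admission to a queue that holds at most $N$ customers, such as an M/M/c/N queue. Customers of type $i=1,\dots,m$ arrive at rate $\theta\lambda_i$, where $\theta>0$ is the *load*. An admitted customer brings a reward $r_i$, and a rejected one costs a penalty $c_i$. Service does not depend on the type. A randomized trunk reservation policy gives each type a threshold, admits the type below the threshold, rejects it above, and may randomize at the threshold.

Fan-Orzechowski and Feinberg [3] proved that such a policy maximizes the average reward subject to a bound on the average penalty, whatever $r$ and $c$ are. In their problem the reward and the penalty are evaluated at the same load. A quality-of-service guarantee, however, is often meant for overload, while revenue is earned under ordinary traffic. We therefore ask whether trunk reservation remains optimal when the constraint is imposed at a higher load than the objective. More generally, can a policy of another form be useful to a manager who has to fix the policy without knowing the load?

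Theorem 2.1 answers the first question. For a constraint at load $\theta>1$, trunk reservation is optimal for all rates, capacities, and feasible bounds exactly when

$$c_i(r_j-r_i)\le\theta r_i(c_j-c_i)\qquad\text{whenever } r_j>r_i. \tag{1.1}$$

One randomization then suffices. If (1.1) fails, no structure is left: with suitably chosen arrival and service rates, any set of states can be the optimal admission set of a type. For example, when the rewards are distinct, the only blocking constraint that always preserves trunk reservation is the one on the most profitable type alone.

Theorems 2.2 and 2.3 answer the second question. If the service rate is constant, or if there are two types, then any stationary policy can be replaced by one randomized trunk reservation policy that earns at least as much at every load. For two types with distinct rewards, the randomized trunk reservation policies that always admit the better type are exactly the undominated policies. For arbitrary nondecreasing service rates and any number of types, the replacement is possible for any two loads. It can be impossible for three.

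Miller [11] established the optimality of trunk reservation without constraints. Feinberg and Reiman [5] added a bound on the blocking probability of the most profitable type. A general constraint was treated in [3], several constraints in [4], and holding costs in [6]. All these papers deal with a single known load. The robustness of thresholds to the traffic parameters is a traditional argument for trunk reservation; see Key [10]. Hunt and Laws [8] proved asymptotic optimality in heavy traffic, and Çil *et al.* [2] studied how optimal thresholds move with the parameters. Gibbens *et al.* [7] used a prior on an unknown traffic parameter to choose admission thresholds. We are not aware of an earlier result that compares thresholds with all stationary policies at several loads at once.

Our problem is a multi-model Markov decision process. Such problems are NP-hard in general [12]. Structural results for robust queueing control, such as those in [13], rely on dynamic programming, which does not apply when one fixed unknown parameter affects all states. Theorem 2.2 is analogous to the complete class theorem of Karlin and Rubin [9] for monotone decision procedures, and we use their single-crossing idea for two types. Their theorem does not apply directly, because our decision rule changes the distribution of the observed state.

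Two restrictions hold throughout. Policies see only the queue length and the type of the arrival; a history-dependent controller could instead learn the load (see, e.g. [14]). Also, the load scales all arrival rates together, which is equivalent, up to a change of time scale, to an unknown service speed. We do not treat changes in the traffic mix.

The main results are stated in Section 2. Section 3 gives optimality conditions for several loads, and Section 4 describes the efficient policies. The constrained problem is solved in Section 5, and unknown loads are treated in Section 6. Appendix A contains the counterexample with three loads.

## 2. Problem formulation and main results

The departure rate with $n$ customers present is $\mu_n$, where $0=\mu_0<\mu_1\le\dots\le\mu_N$. At load $\theta$ the types arrive in independent Poisson streams with rates $\theta\lambda_i>0$. We assume that $r_i>0$ and $c_i\ge0$.

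A *policy* is an array of probabilities $\phi(n,i)$, $n=0,\dots,N-1$, of admitting a type-$i$ arrival that finds $n$ customers. We put $\phi(N,i)=0$ and

$$\beta_n=\sum_i\lambda_i\phi(n,i),\qquad \pi_0=1,\qquad \pi_{n+1}=\frac{\pi_n\beta_n}{\mu_{n+1}},\qquad Z_n(\theta)=\sum_{k=0}^n\theta^k\pi_k .$$

A superscript indicates the policy when necessary. At load $\theta$ the stationary queue length $X$ has distribution $P_n=\theta^n\pi_n/Z_N(\theta)$. For a vector $a\ge0$ let

$$R_n=\sum_i\lambda_ia_i\phi(n,i),\qquad W_\theta(\phi,a)=\theta\sum_{n=0}^N P_nR_n. \tag{2.1}$$

The average reward is $W_\theta(\phi,r)$, and the average penalty is $C_\theta(\phi)=\theta\sum_i\lambda_ic_i-W_\theta(\phi,c)$. Both are continuous on the compact set of policies.

A *randomized trunk reservation policy* has the form

$$\phi(n,i)=\min\{1,(t_i-n)^+\},\qquad 0\le t_i\le N,\qquad \max_i t_i=N.$$

In the notation of [3], $t_i=M_i+1$, except that we also allow $t_i<1$ and several noninteger thresholds. The policy is *ordered* if $t_1\ge\dots\ge t_m$. It is *1-randomized* if at most one threshold is not an integer.

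Consider the problem

$$\text{maximize } W_1(\phi,r)\ \text{ subject to }\ C_\theta(\phi)\le G. \tag{2.2}$$

In the variables $P_n$ and $x(n,i)=\phi(n,i)P_n$, taken at load 1, the constraint is

$$\sum_{n=0}^N\theta^n\Big[\theta\sum_i\lambda_ic_i\big(P_n-x(n,i)\big)-GP_n\Big]\le0 .$$

Thus (2.2) is the linear program of [3] with one row changed. However, its Lagrangian has state-dependent rewards and an additional state-dependent term. The reduction to Miller's problem used in [3] is therefore unavailable when $\theta\ne1$.

**Theorem 2.1.** *Fix $\theta>1$, $r$, and $c$.*

(i) *Let (1.1) hold, and number the types so that $r$ and $c$ are both nonincreasing. Whenever (2.2) is feasible, it has an optimal policy that is an ordered 1-randomized trunk reservation policy. This policy also satisfies $C_{\theta'}\le G$ for all $\theta'\le\theta$. If $r$ and $c$ are strictly decreasing and $c_m>0$, then every optimal policy is an ordered randomized trunk reservation policy.*

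(ii) *Let (1.1) fail for a pair $j,i$. For every $N\ge1$ and every $I\subseteq\{0,\dots,N-1\}$ there are arrival rates, service rates $0<\mu_1<\dots<\mu_N$, and a feasible bound $G$ such that every optimal policy has $\phi(n,i)=1$ for $n\in I$ and $\phi(n,i)=0$ for $n\notin I$.*

The numbering in (i) exists because (1.1) implies that $c_j\ge c_i$ when $r_j>r_i$. Condition (1.1) always holds for $c=r$, that is, for a lower bound on revenue under overload.

**Corollary 2.1.** *Let $r_1>\dots>r_m$ and $\theta>1$. Suppose that the constraint bounds the pooled blocking probability, at load $\theta$, of a nonempty set $J$ of types. An optimal randomized trunk reservation policy exists for all rates, capacities, and feasible bounds if and only if $J=\{1\}$.*

At $\theta=1$, by contrast, trunk reservation is optimal for every $J$ [3, Corollary 2.5].

We now turn to unknown loads. A policy $\phi$ is *undominated* if no $\psi$ satisfies $W_\theta(\psi,r)\ge W_\theta(\phi,r)$ for all $\theta>0$, with strict inequality for some $\theta$.

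**Theorem 2.2.** *Let $\phi$ be any policy.*

(i) *If $\mu_1=\dots=\mu_N$, there is an ordered randomized trunk reservation policy $\psi$ such that*

$$W_\theta(\psi,a)\ge W_\theta(\phi,a)\qquad\text{for all }\theta>0\text{ and all }a_1\ge\dots\ge a_m\ge0 .$$

(ii) *If $m=2$ and $r_1>r_2$, there is an ordered randomized trunk reservation policy $\psi$ such that $W_\theta(\psi,r)\ge W_\theta(\phi,r)$ for all $\theta>0$. Moreover, the undominated policies are exactly the ordered randomized trunk reservation policies.*

(iii) *If $r_1\ge\dots\ge r_m$ and two loads are given, there is an ordered 1-randomized trunk reservation policy $\psi$ such that $W_\theta(\psi,r)\ge W_\theta(\phi,r)$ at both loads.*

In cases (i) and (ii), trunk reservation therefore suffices for every criterion that is monotone in the function $\theta\mapsto W_\theta(\phi,r)$. This includes Bayesian, maximin, and minimax regret criteria. In case (i) the same policy $\psi$ also has no larger pooled blocking probability for types $1,\dots,k$, for every $k$ and at every load.

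**Theorem 2.3.** *There exist an M/M/N/N queue with three customer types, three loads, and a nonrandomized policy $\phi$ with the following properties. The policy admits type 3 exactly in states 0 and 2. Every other policy earns strictly less than $\phi$ at one or more of the three loads.*

Thus, a revenue constraint at one higher load preserves trunk reservation, whereas revenue constraints at two higher loads need not. At a single load, trunk reservation is optimal for any number of constraints [4].

## 3. Lagrangian optimization for several loads

A *scenario* $s$ consists of a load $\theta_s$ and a vector $a^s\ge0$. Consider scenarios $s=1,\dots,K$. Write $V_s(\phi)=W_{\theta_s}(\phi,a^s)$, and let $R^s_n$ be given by (2.1) with $a=a^s$.

For a policy $\phi$, define the opportunity costs $d^s_0,\dots,d^s_{N-1}$ by

$$V_s(\phi)=\theta_s(R^s_n-\beta_nd^s_n)+\mu_nd^s_{n-1},\qquad n=0,\dots,N. \tag{3.1}$$

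Here and below, terms with the factor $\mu_0$ or $\beta_N$ are zero. The equations for $n=N,\dots,1$ determine the $d^s_n$ as continuous functions of $\phi$. The equation for $n=0$ then holds as well, because the $P_n$-weighted sum of all the equations is an identity and $P_0>0$.

For multipliers $\nu=(\nu_1,\dots,\nu_K)\ge0$, $\nu\ne0$, define the *switching function* $z=z^{\phi,\nu}$ by

$$z_i(n)=\sum_s\nu_s\theta_s^{n+1}(a_i^s-d_n^s),\qquad n=0,\dots,N-1. \tag{3.2}$$

Let $\psi$ be another policy. Multiply (3.1) by $\nu_s\theta_s^n\pi_n^\psi$, sum over $n$ and $s$, and use $\pi^\psi_{n+1}\mu_{n+1}=\pi_n^\psi\beta_n^\psi$. This gives

$$\sum_s\nu_sZ_N^\psi(\theta_s)\big[V_s(\psi)-V_s(\phi)\big]=\sum_{n=0}^{N-1}\pi_n^\psi\sum_i\lambda_i\big[\psi(n,i)-\phi(n,i)\big]z_i(n). \tag{3.3}$$

For one scenario this is the usual performance difference formula [1]. For several scenarios, the point is that the same weights $\pi_n^\psi$ serve all loads.

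A policy $\psi$ *conforms to* $z$ if $\psi(n,i)=1$ whenever $z_i(n)>0$ and $\psi(n,i)=0$ whenever $z_i(n)<0$.

**Lemma 3.1.** (i) *Suppose that $\phi$ conforms to $z=z^{\phi,\nu}$ and that $z_1(n)>0$ for all $n$. If $V_s(\psi)\ge V_s(\phi)$ for all $s$ with $\nu_s>0$, then these inequalities are equalities and $\psi$ conforms to $z$.*

(ii) *Let $b\in\mathbb R^K$. Suppose that $\phi$ maximizes $\min_s(V_s-b_s)$ and that all $\pi_n^\phi$ are positive. Then $\phi$ conforms to $z^{\phi,\nu}$ for some probability vector $\nu$ supported on the scenarios that attain the minimum.*

*Proof.* (i) All terms on the left of (3.3) are nonnegative and all terms on the right are nonpositive, so they all vanish. If $\pi_n^\psi>0$, it follows that $\psi$ conforms in state $n$. Then $\psi(n,1)=1$, so $\pi_{n+1}^\psi>0$. Since $\pi_0^\psi=1$, induction completes the proof.

(ii) By (3.3), the derivative of $V_s$ at $\phi$ in the direction $\psi-\phi$ is a positive multiple of

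$$L_s(\psi)=\sum_n\pi_n^\phi\theta_s^{n+1}\sum_i\lambda_i[\psi(n,i)-\phi(n,i)](a_i^s-d_n^s).$$

No $\psi$ makes $L_s(\psi)$ positive for all the scenarios that attain the minimum. By the minimax theorem, there is a probability vector $\nu$ on these scenarios with $\sum_s\nu_sL_s(\psi)\le0$ for all $\psi$. Varying one entry of $\psi$ at a time shows that $\phi$ conforms. ∎

We shall need (3.1) in a form adapted to one type $i$ with $a_i^s>0$ for all $s$. Replacing $a^s$ by $a^s/a_i^s$ and $\nu_s$ by $\nu_sa_i^s$ leaves $z$ unchanged. We may therefore assume that $a_i^s=1$. Put

$$y_n^s=1-d_n^s,\qquad A_s=\theta_s\sum_{j<i}\lambda_j(a_j^s-1),\qquad T_s=V_s(\phi)-A_s,$$

$$\ell_n^s=\theta_s\sum_{j<i}\lambda_j[1-\phi(n,j)](a_j^s-1)+\theta_s\sum_{j>i}\lambda_j\phi(n,j)(1-a_j^s). \tag{3.4}$$

Since $\theta_s(R_n^s-\beta_n)=A_s-\ell_n^s$, equation (3.1) becomes

$$\theta_s\beta_ny_n^s=\mu_ny_{n-1}^s+T_s-\mu_n+\ell_n^s,\qquad n=0,\dots,N. \tag{3.5}$$

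Weighted summation over the states gives

$$\theta_s^{n+1}\pi_n\beta_ny_n^s=\sum_{k=0}^n\theta_s^k\pi_k(T_s-\mu_k+\ell_k^s). \tag{3.6}$$

Weighted summation over the scenarios gives

$$\beta_nz_i(n)-\mu_nz_i(n-1)=\sum_s\nu_s\theta_s^n(T_s-\mu_n+\ell_n^s). \tag{3.7}$$

Taking $n=N$ in (3.6), we obtain

$$T_s=\mathrm E_{\theta_s}[\mu_X-\ell_X^s]. \tag{3.8}$$

## 4. Efficient policies

A scenario is *strict* if $a_1^s>\dots>a_m^s>0$. A family of strict scenarios is *aligned* if $\theta_1\le\dots\le\theta_K$ and, for each pair $j<i$, the quantity $\theta_s(a_j^s/a_i^s-1)$ is nondecreasing in $s$. A policy $\phi$ is *efficient* if no $\psi$ has $V_s(\psi)>V_s(\phi)$ for all $s$.

**Theorem 4.1.** *Consider a finite family of strict scenarios, and suppose that one of the following conditions holds:*

(a) *$\mu_1=\dots=\mu_N$;*

(b) *$m=2$ and the family is aligned;*

(c) *$K=2$ and the family is aligned.*

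*Then every efficient policy is an ordered randomized trunk reservation policy. For every $\phi$ there is such a policy $\psi$ with $V_s(\psi)\ge V_s(\phi)$ for all $s$. In case (c), $\psi$ can be chosen 1-randomized.*

Let $\mathcal M$ be the compact set of policies with $\phi(n,1)=1$ for all $n<N$ and with $\phi(n,i)$ nonincreasing in $n$ for every $i$. Call $z$ *sharp* if $z_1(n)>0$ for all $n$ and there is no pair $i,n$ with $z_i(n-1)\le0\le z_i(n)$. Sharpness is an open condition. For strict scenarios we have $z_1(n)>\dots>z_m(n)$. Hence, every policy that conforms to a sharp switching function is an ordered randomized trunk reservation policy.

The proof has two steps. We first show that a policy in $\mathcal M$ that satisfies the optimality conditions has a sharp switching function. A connectedness argument then shows that efficient policies never leave $\mathcal M$.

**Lemma 4.1.** *If $\phi\in\mathcal M$ and scenario $s$ is strict, then $d_n^s<a_1^s$ for all $n$.*

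*Proof.* We omit the index $s$. Subtracting consecutive equations in (3.1) gives

$$(\theta\beta_n+\mu_{n+1})d_n=\theta(R_n-R_{n+1})+\theta\beta_{n+1}d_{n+1}+\mu_nd_{n-1}.$$

Monotonicity of $\phi$ gives $R_n-R_{n+1}\le a_1(\beta_n-\beta_{n+1})$ and $\beta_n\ge\beta_{n+1}$. Let $n$ be the smallest maximizer of $d_n$, and suppose that $d_n\ge a_1$. Then the right-hand side is at most $\theta\beta_nd_n+\mu_nd_{n-1}$. This is strictly less than the left-hand side, a contradiction. ∎

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, if $\phi\in\mathcal M$ conforms to $z=z^{\phi,\nu}$, then $z$ is sharp.*

*Proof.* Lemma 4.1 gives $z_1>0$. Suppose that $z_i(n-1)\le0\le z_i(n)$ for some $i\ge2$ and $1\le n\le N-1$. We use the notation of (3.4)–(3.8), and note that all $\ell_k^s$ are nonnegative. Let $n^*\ge n$ be the last state with $z_i(n^*)\ge0$.

Types $j<i$ are admitted in state $n^*$, and hence in all earlier states. Types $j>i$ are rejected in state $n-1$, and hence in all later states. Therefore,

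$$\ell_k^s=0\qquad\text{for } n\le k\le n^*, \tag{4.1}$$

and (3.7) yields

$$\sum_s\nu_s\theta_s^n(T_s-\mu_n)\ge0. \tag{4.2}$$

*Case* (a). By (3.8) and $P_0>0$, we have $T_s<\mu_N=\mu_n$ for every $s$. This contradicts (4.2).

*Case* (b). Here $i=2$, $\ell_k^s=0$ for $k<N$, and $\ell_N^s=A_s$. For $0\le k<N$ let

$$\bar\mu_k(\theta)=\mathrm E_\theta[\mu_X\mid X\le k],\qquad q_k^s=T_s-\bar\mu_k(\theta_s).$$

The function $\bar\mu_k(\theta)$ is strictly increasing in $k$, because $\mu_0=0$. It is nondecreasing in $\theta$, by likelihood ratio ordering. Equation (3.6) gives

$$\pi_k\beta_kz_2(k)=\sum_s\nu_sZ_k(\theta_s)q_k^s, \tag{4.3}$$

and (3.8) gives

$$\theta_s^{-N}Z_N(\theta_s)\,q_k^s=\sum_{l=k+1}^N\theta_s^{l-N}\pi_l\big[\mu_l-\bar\mu_k(\theta_s)\big]-\pi_NA_s. \tag{4.4}$$

The brackets in (4.4) are positive and nonincreasing in $s$, and $A_s$ is nondecreasing in $s$ by alignment. Thus, the scenarios with $q_{n-1}^s>0$ form an initial segment of $\{1,\dots,K\}$.

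The ratio $\rho_s=Z_n(\theta_s)/Z_{n-1}(\theta_s)$ is nondecreasing in $s$. Hence, there is a $\rho>0$ with $(\rho_s-\rho)q_{n-1}^s\le0$ for all $s$. It follows that

$$\sum_s\nu_sZ_n(\theta_s)q_n^s<\sum_s\nu_sZ_n(\theta_s)q_{n-1}^s\le\rho\sum_s\nu_sZ_{n-1}(\theta_s)q_{n-1}^s\le0 .$$

By (4.3), $z_2(n)<0$, a contradiction.

*Case* (c). We first show that $T_1<\mu_n$. Suppose otherwise. Then

$$\sum_s\nu_s\theta_s^k(T_s-\mu_n)\ge0\qquad\text{for all } k\le n .$$

This is clear if $T_2\ge\mu_n$. If $T_2<\mu_n$, the sum divided by $\theta_1^k$ is nonincreasing in $k$, and (4.2) applies. Now $\mu_k\le\mu_n$ for $k<n$, with strict inequality for $k=0$. So (3.6) gives $z_i(n-1)>0$, a contradiction.

Thus $T_1<\mu_n$, and (4.2) forces $\nu_2>0$ and $T_2\ge\mu_n$. By (3.6), $y_{n-1}^2>0$. Since $z_i(n-1)\le0$, we must have $\nu_1>0$ and $y_{n-1}^1<0$. By (3.5) and (4.1), the inequality $y_k^1<0$ propagates from $k=n-1$ to $k=n^*$. Since $z_i(n^*)\ge0$, we conclude that

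$$y_{n^*}^1<0<y_{n^*}^2. \tag{4.5}$$

We now work backwards from state $N$. For $k>n^*$ the second sum in (3.4) vanishes, so alignment gives $\ell_k^1\le\ell_k^2$. Write (3.5) as

$$\mu_ky_{k-1}^s=\theta_s\beta_ky_k^s+\mu_k-T_s-\ell_k^s. \tag{4.6}$$

Since $T_1<T_2$ and $\beta_N=0$, we have $y_{N-1}^2\le y_{N-1}^1$.

Suppose that $y_k^2\le y_k^1$ for some $k$ with $n^*<k<N$. As $z_i(k)<0$, the smaller of these two numbers is negative. Hence, $\theta_2y_k^2\le\theta_1y_k^2\le\theta_1y_k^1$, and (4.6) gives $y_{k-1}^2\le y_{k-1}^1$. By induction, $y_{n^*}^2\le y_{n^*}^1$. This contradicts (4.5). ∎

*Proof of Theorem 4.1.* For $b\in\mathbb R^K$, let $O(b)$ be the set of maximizers of $\min_s(V_s-b_s)$. It is nonempty, and the map $b\mapsto O(b)$ has a closed graph. Hence,

$$B=\{b: O(b)\cap\mathcal M\ne\emptyset\}$$

is closed.

The set $B$ is nonempty. If $b_1=0$ and the other coordinates are sufficiently negative, then $O(b)$ is the set of maximizers of $V_1$. For a single load and strictly decreasing positive rewards, every optimal policy always admits type 1 and is nonincreasing in $n$; see [5, Theorem 3.2] or [3, Corollary A.1].

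Let $b\in B$ and $\phi\in O(b)\cap\mathcal M$. Lemma 3.1(ii) supplies multipliers $\nu$, and $z^{\phi,\nu}$ is sharp by Lemma 4.2. Every $\psi\in O(b)$ has $V_s(\psi)\ge V_s(\phi)$ on the support of $\nu$. So $\psi$ conforms to $z^{\phi,\nu}$, by Lemma 3.1(i). Thus, for $b\in B$, *all* members of $O(b)$ are ordered randomized trunk reservation policies.

Next we show that $B$ is open. Otherwise there are $b^k\notin B$ with $b^k\to b\in B$. Choose $\phi^k\in O(b^k)$. Along a subsequence, $\phi^k\to\phi\in O(b)\subseteq\mathcal M$. For large $k$, all $\pi_n^{\phi^k}$ are positive, so $\phi^k$ conforms to $z^{\phi^k,\nu^k}$ for some probability vector $\nu^k$. Along a further subsequence, $\nu^k\to\nu$.

By continuity, $\phi$ conforms to $z^{\phi,\nu}$, which is therefore sharp. Then $z^{\phi^k,\nu^k}$ is sharp for large $k$. So $\phi^k\in\mathcal M$ and $b^k\in B$, a contradiction.

It follows that $B=\mathbb R^K$. Given any $\phi$, take $b_s=V_s(\phi)$. Every $\psi\in O(b)$ satisfies $V_s(\psi)\ge V_s(\phi)$ for all $s$. If $\phi$ is efficient, then $\phi\in O(b)$. This proves the first two assertions.

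Finally, let $K=2$. Take $\psi\in O(b)$, with multipliers $\nu$ and sharp switching function $z=z^{\psi,\nu}$. Write $\{1,2\}=\{s,s'\}$, where $\nu_{s'}>0$. The policies that conform to $z$ form a face $Q$ of the cube of all policies. The function

$$H(\chi)=Z_N^\chi(\theta_s)[V_s(\chi)-V_s(\psi)]=\sum_n\theta_s^n\pi_n^\chi\big[\theta_sR_n^{s,\chi}-V_s(\psi)\big]$$

is affine in each entry of $\chi$ separately. By (3.3), a zero of $H$ in $Q$ has the same values $V_1$ and $V_2$ as $\psi$.

Choose such a zero with the fewest fractional entries. If there were two, we could vary them over a square in $Q$. On this square $H$ attains its extrema at corners, so it has a zero on the boundary. That zero has fewer fractional entries. Hence, the chosen policy is 1-randomized. ∎

## 5. Constrained optimization

*Proof of Theorem 2.1.* (i) Suppose first that $r$ and $c$ are strictly decreasing and positive. Then (1.1) says precisely that the scenarios $(1,r)$ and $(\theta,c)$ are aligned. An optimal policy for (2.2) is efficient, so Theorem 4.1(c) proves the assertions on the form of optimal policies.

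In general, put $c_i^\varepsilon=c_i(1-\varepsilon)^i$ if $c_i>0$, and $c_i^\varepsilon=\varepsilon^i$ otherwise. For small $\varepsilon>0$, the vector $c^\varepsilon$ is strictly decreasing and positive, and

$$r_j/r_i-1<\theta(c_j^\varepsilon/c_i^\varepsilon-1),\qquad j<i.$$

Choose a strictly decreasing positive vector $r^\varepsilon$ within $\varepsilon$ of $r$ that preserves these inequalities.

Let $\phi$ be optimal for (2.2). By Theorem 4.1(c), some ordered 1-randomized trunk reservation policy $\psi^\varepsilon$ is at least as good as $\phi$ in both scenarios $(1,r^\varepsilon)$ and $(\theta,c^\varepsilon)$. Such policies form a compact set, and any limit point $\psi$ as $\varepsilon\to0$ is optimal for (2.2).

Under $\psi$, the function $\sum_i\lambda_ic_i[1-\psi(n,i)]$ is nondecreasing in $n$, and $X$ increases stochastically with the load. Hence, $C_{\theta'}(\psi)\le C_\theta(\psi)\le G$ for $\theta'\le\theta$.

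(ii) Rename $j$ and $i$ as types 1 and 2. The failure of (1.1) implies that $c_2>0$. We first consider these two types alone, with $\lambda_1=\lambda_2=1$. Use the scenarios $(1,r/r_2)$ and $(\theta,c/c_2)$, and the notation of (3.4)–(3.8) for type 2. Then

$$A_1=r_1/r_2-1>0,\qquad A_2=\theta(c_1/c_2-1)<A_1 .$$

Take $\nu=(1,u)$, with $u>0$ so small that $\Delta_n:=A_1+u\theta^nA_2>0$ for $n=0,\dots,N$. By (3.2),

$$z_1(n)=z_2(n)+\Delta_n .$$

Let $\phi$ always admit type 1, and admit type 2 exactly on $I$. This fixes the $\beta_n$. Put $\sigma_n=1$ for $n\in I$ and $\sigma_n=-1$ otherwise. We shall choose the service rates so that $z_2(n)=\varepsilon\sigma_n$ for a small $\varepsilon>0$.

For $w>0$ and small $\varepsilon\ge0$, set $\tau=\varepsilon\beta_0\sigma_0-uw$ and

$$\mu_n=\frac{\tau+u\theta^nw-\varepsilon\beta_n\sigma_n+\Delta_N\mathbf 1_{\{n=N\}}}{1+u\theta^n-\varepsilon\sigma_{n-1}},\qquad n=1,\dots,N. \tag{5.1}$$

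At $\varepsilon=0$ these rates are $[uw(\theta^n-1)+\Delta_N\mathbf 1_{\{n=N\}}]/(1+u\theta^n)$, which are positive and strictly increasing in $n$. By construction, for $n=0,\dots,N$,

$$\varepsilon\beta_n\sigma_n-\varepsilon\mu_n\sigma_{n-1}=(\tau-\mu_n)+u\theta^n(w-\mu_n)+\Delta_N\mathbf 1_{\{n=N\}}. \tag{5.2}$$

On the other hand, (3.7) reads

$$\beta_nz_2(n)-\mu_nz_2(n-1)=(T_1-\mu_n)+u\theta^n(T_2-\mu_n)+\Delta_N\mathbf 1_{\{n=N\}}. \tag{5.3}$$

Subtract (5.2) from (5.3), multiply by $\pi_n$, and sum over $n$. The left-hand side telescopes to zero, so

$$Z_N(1)(T_1-\tau)+uZ_N(\theta)(T_2-w)=0. \tag{5.4}$$

We claim that $w$ can be chosen so that $T_2=w$. First let $\varepsilon=0$.

As $w\downarrow0$ the service rates stay bounded, so $P_N$ at load $\theta$ stays bounded away from zero. By (3.8), $T_2\ge(\mu_N-A_2)P_N$, and

$$\mu_N-A_2\to\frac{A_1-A_2}{1+u\theta^N}>0 .$$

Thus $T_2>w$ at some small $w=w_0$.

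At $w=w_1>\max\{w_0,A_1/u\}$ we have $T_1\ge-A_1>\tau$. So $T_2<w$ there, by (5.4).

Now fix $\varepsilon$ with $0<\varepsilon<\min_n\Delta_n$. Take it so small that both strict inequalities persist and that the rates (5.1) are positive and strictly increasing for all $w\in[w_0,w_1]$. The intermediate value theorem gives a $w$ with $T_2=w$. Then $T_1=\tau$ by (5.4). Comparing (5.2) and (5.3) successively for $n=0,1,\dots,N-1$, we obtain $z_2(n)=\varepsilon\sigma_n$. Also $z_1(n)>0$.

If $m>2$, give each remaining type the arrival rate $\delta$, and let $\chi$ denote the array of their admission probabilities. For small $\delta>0$, the signs of $z_1$ and $z_2$ are unchanged, uniformly in $\chi$. The continuous map that sends $\chi(n,l)$ to the projection of $\chi(n,l)+z_l(n)$ onto $[0,1]$ has a fixed point, by Brouwer's theorem. With this $\chi$, the whole policy $\phi$ conforms to its own switching function.

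Set $G=C_\theta(\phi)$. By Lemma 3.1(i), $\phi$ is optimal and every optimal policy conforms to $z$. Therefore, every optimal policy admits type 2 exactly on $I$. ∎

*Proof of Corollary 2.1.* Up to a positive factor, $c$ is the indicator of $J$. If $J=\{1\}$ then (1.1) holds. If $J$ contains some $i>1$ then (1.1) fails for the pair $1,i$, and we apply Theorem 2.1(ii) with $N=2$ and $I=\{1\}$. ∎

The service rates in (5.1) are specially constructed, but the failure also occurs in a standard queue.

**Example 5.1.** Consider an M/M/2/2 queue with $\mu_n=n$, $\lambda_1=\lambda_2=1$, and $r=(14,1)$. Require the overall blocking probability at load 4 to be at most $11/14$, so that $c=(1,1)$ and $G=44/7$.

Let $\phi$ always admit type 1, reject type 2 when the system is empty, and admit type 2 when one server is busy. For the scenarios $(1,r)$ and $(4,c)$ we find that

$$V_1=\tfrac{29}{3},\quad d^1=\big(\tfrac{13}{3},\tfrac{29}{6}\big),\qquad V_2=\tfrac{12}{7},\quad d^2=\big(\tfrac47,\tfrac67\big).$$

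In particular, the constraint holds with equality. With $\nu=(1,7/4)$ we have $z_2=(-\tfrac13,\tfrac16)$ and $z_1=z_2+13$. By Lemma 3.1(i), $\phi$ is the unique optimal policy.

## 6. Unknown load

*Proof of Theorem 2.2.* For a scenario $s$, let $F_s$ be the compact set of ordered randomized trunk reservation policies $\psi$ with $V_s(\psi)\ge V_s(\phi)$.

(i) By Theorem 4.1(a), any finitely many sets $F_s$ with $s$ strict have a common point. By compactness, all of them do. Continuity in $a$ extends the inequality to all nonincreasing $a\ge0$.

(ii) Any finite family of scenarios $(\theta,r)$, listed by increasing load, is aligned. The first assertion therefore follows in the same way from Theorem 4.1(b).

Let $\psi_t$ have the thresholds $(N,t)$, and consider the single scenario $(\theta,r)$. By (4.3), $z_2(k)$ has the sign of the right-hand side of (4.4), in which $A_s=\theta\lambda_1(r_1/r_2-1)$. This expression is continuous in $\theta$. It is positive for small $\theta$, since $\bar\mu_k(\theta)\to0$, and it is negative for large $\theta$. Two facts follow.

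First, by (3.3), $\psi_t$ earns strictly more than $\psi_{t'}$ at small loads if $t'<t$, and at large loads if $t'>t$.

Second, $\psi_t$ is optimal at some load. Indeed, choose $k\le N-1$ with $t\in[k,k+1]$, and choose $\theta$ with $z_2(k)=0$. Since $q_n$ is strictly decreasing in $n$ and $z_1>0$, the policy $\psi_t$ conforms to $z$. Lemma 3.1(i) then gives optimality.

If some policy dominated $\psi_t$, then, by the first assertion of (ii), so would some $\psi_{t'}$ with $t'\ne t$. The first fact excludes this.

Conversely, let $\phi$ be undominated. Then it earns the same as some $\psi_t$ at every load. By the second fact, $\phi$ is optimal at some load. By Theorem 4.1(b) with $K=1$, it is an ordered randomized trunk reservation policy.

(iii) If $r$ is strictly decreasing, the two scenarios are aligned and Theorem 4.1(c) applies. Otherwise, approximate $r$ by strictly decreasing vectors and pass to a limit, as in Section 5. ∎

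## Appendix A. Proof of Theorem 2.3

Let $\mu_n=n$. We start with two types, with $\lambda_1=\lambda_2=5$, $r_1=3$, and $r_2=2$, and with the policy that has thresholds $(N,3)$. At load $\theta$, put

$$p=\mathrm P(X\ge3)+\tfrac32P_N .$$

The average reward equals $\theta(25-10p)$. So (3.1) gives

$$d_0=p,\qquad d_1=p\Big(1+\frac1{10\theta}\Big),\qquad d_2=p\Big(1+\frac2{10\theta}+\frac2{(10\theta)^2}\Big).$$

Take $\theta_1=1$ and $\theta_2=10^4$. At a fixed load, as $N\to\infty$, $P_N\to0$ and $\mathrm P(X\ge3)$ tends to a limit smaller than 1. Fix $N\ge8$ so large that $p<1$ at both loads.

We have $\pi_0+\pi_1+\pi_2=61$ and $\pi_3+\dots+\pi_8>900$. So $p>900/961$ at load 1. Consequently,

$$0<d_0^1<1,\qquad 1.03<d_1^1<1.1,\qquad 0<d_2^1<1.22,$$

$$0<d_0^2<1,\qquad 0<d_1^2,\ d_2^2<1.0001 .$$

Let $\theta_3$ be a third load, and take $\nu=(1,\theta_2^{-5/2},\theta_3^{-7/2})$. By (3.2), $z_i(n)$ has the sign of $r_i-D_n$, where $D_n$ is the average of $d_n^1$, $d_n^2$, and $d_n^3$ with weights proportional to

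$$1,\qquad\theta_2^{\,n-3/2},\qquad\theta_3^{\,n-5/2}.$$

Let $\theta_3\to\infty$. The average reward is at most $3N$. Hence (3.1), solved forwards from $n=0$, gives $d_n^3\to R_n/\beta_n$ for every $n$. This limit equals 3 for $n\ge3$.

For $n\ge3$ the third weight dominates, so $D_n\to3$. In addition, $D_n<3$ by Lemma 4.1. For $n\le2$ the third weight tends to zero, and the limits satisfy

$$D_0<1,\qquad 1.01<\frac{1.03}{1.01}<D_1<1.1,\qquad D_2<\frac{1.22+100\times1.0001}{101}<1.01 .$$

We can therefore fix $\theta_3$ so that

$$D_0<1.01,\qquad 1.01<D_1<2,\qquad D_2<1.01,\qquad 2<D_n<3\quad(n\ge3). \tag{A.1}$$

Now add a third type with $r_3=1.01$ and arrival rate $\delta$. Let $\phi$ treat types 1 and 2 as before, and admit type 3 exactly in states 0 and 2. For small $\delta>0$, the strict inequalities (A.1) persist. Then $\phi$ conforms to its switching function, which has no zeros and satisfies $z_1>0$. By Lemma 3.1(i), the only policy that earns at least as much as $\phi$ at all three loads is $\phi$ itself. ∎
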